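# LATTICES OF CONDITIONAL INDEPENDENCIES ACROSS LINEAR FRAMES

Claude

*Autonomous unpublished manuscript*

### One set of sources approximately displays every linear conditional independence of bounded order in a positive density without Gaussian directions

## ABSTRACT

ICA is well posed because independence determines non-Gaussian sources. Conditional independence does not: one density can be a Markov chain in factorially many linear frames. We show that a common set of sources exists nevertheless. Suppose that a density on $\mathbb R^n$ has a locally integrable logarithm and is conditionally Gaussian along no direction. For each $k$ there is a single set of $n$ linear sources with the following property. Whenever, in any linear frame, at most $k$ coordinates split all the others into two conditionally independent groups, these groups agree with a partition of the sources modulo $2^{O(k)}\log^2 n$ linear statistics. No genericity, smoothness or tail condition is needed. The statement fails for Gaussian densities.

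## 1. INTRODUCTION

Components extracted from real data are rarely independent, and many extensions of ICA let the sources interact along a graph. Lin [1] showed that in a fixed frame all additive decompositions of a log-density combine into one optimal decomposition. That paper asked whether sources remain fundamental once the frame may vary, and posed the problem of combining conditional independencies that hold in different frames. It treated two pairs of directions in a common plane, where the density must be Gaussian.

Without conditioning the answer is known. Independent scalar sources are unique apart from Gaussian ones (Comon [2]). Irreducible independent vector sources are unique in a similar sense (Gutch and Theis [3]), and Ba et al. [4] prove an analogue for additive decompositions under orthogonal transformations. For dependent sources, identifiability has been obtained from zero patterns in generic cumulants [5, 6] and from several data domains [7]. Bach and Jordan [8] introduced sources that form a Markov tree, and noted indeterminacies beyond those of ICA. Tao and Ziegler [9] combine difference equations along arbitrary subspaces, at the price of raising their order. We know of no earlier result that relates all the conditional independencies of a given positive order, over all frames, to one set of sources.

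We prove such a result. Fix $k$ and a density with locally integrable logarithm and no conditionally Gaussian direction. There are sources $s_1,\dots,s_n$ such that every statement $X\perp\!\!\!\perp Y\mid Z$, in which $X,Y,Z$ together make up a linear frame and $\dim Z\le k$, becomes a statement $s_I\perp\!\!\!\perp s_J\mid T$ after $Z$ is enlarged to a space $T$. The dimension of $T$ is bounded in terms of $k$ and the logarithm of the smaller of $\dim X$ and $\dim Y$. So for fixed $k$ the unexplained fraction of $X$ and $Y$ tends to zero as they grow. A bounded number of Gaussian dimensions is also allowed. One cannot simply take the sources from a sparse description: a frame in which the density is a Markov chain can require $\dim T$ to be linear in $n$.

The proof borrows several notions. The lattice of pairs of subspaces on which a family of bilinear forms vanishes is used in the theory of noncommutative rank [10]. Separations and their orders come from graph minor theory [11]. Our primes, and the splitting argument of Lemma 4.2, are linear versions of well-linked sets [11, 12]. The words flower and petal are taken from matroid theory [13], and our petals are in essence stable quiver representations [14]. Lemma 3.2 is a robust form of the reason why decompositions of cubic forms are unique [15].

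The paper is organized as follows. Section two defines the independencies under study. Section three arranges them in a lattice, and section four develops its two kinds of building blocks. Section five constructs the sources and proves the main theorem. Section six gives two examples.

## 2. INDEPENDENCIES OF INTEREST

Let $p$ be a probability density on $\mathbb R^n$ such that $f=\log p$ is locally integrable. Every continuous positive density qualifies. A *statistic* is a linear function on $\mathbb R^n$, and a *frame* is a basis of the space of statistics.

**Definition 2.1** *A linear conditional independence is a decomposition $X\oplus Y\oplus Z$ of the space of statistics, with $X,Y\neq0$, such that $X\perp\!\!\!\perp Y\mid Z$ under $p$. Its order is $\dim Z$.*

For vectors $\xi,\eta,\zeta$ we use the shorthand
$$\xi\eta=\partial_\xi\partial_\eta f,\qquad \xi\eta\zeta=\partial_\xi\partial_\eta\partial_\zeta f,$$
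with derivatives in the sense of distributions. These products are symmetric and multilinear, and $\xi\eta=0$ implies $\xi\eta\zeta=0$. A product of subspaces is said to vanish if all products of their elements do.

Given a linear conditional independence, let $A$ be the common kernel of $Y+Z$, and $B$ that of $X+Z$. Since $p=p_1(X,Z)\,p_2(Y,Z)$, for $\xi\in A$ and $\eta\in B$ we have the rectangle identity of [1]:
$$f(\mathbf x+\xi+\eta)-f(\mathbf x+\xi)-f(\mathbf x+\eta)+f(\mathbf x)=0\quad\text{a.e.}$$
Passing to derivatives gives $AB=0$.

**Definition 2.2** *A vector $\xi\ne0$ is a Gaussian direction if $\xi\xi\xi=0$, that is, if the conditional law on almost every line parallel to $\xi$ is Gaussian. The Gaussian defect $d$ is the least codimension of a subspace containing no Gaussian direction.*

In the ICA model, $d$ is the number of Gaussian sources. We have $d=0$ whenever $|f(\mathbf x)|/|\mathbf x|^2$ tends to $0$ or to $\infty$ at infinity.

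The next lemma supplies a substitute for the Fisher information matrix.

**Lemma 2.3** *There is an inner product on $\mathbb R^n$ such that $\xi\eta=0$ implies $\langle\xi,\eta\rangle=0$.*

*Proof.* Let $\mathcal K$ be the space of symmetric matrices $Q$ with $\sum Q_{ij}\partial_i\partial_jf=0$. Suppose it contains a nonzero positive semidefinite matrix. In suitable coordinates, $f$ is then annihilated by the Laplacian in the first $r\ge1$ variables.

Let $\phi$ be a smooth compactly supported probability density. Jensen's inequality gives $e^{f*\phi}\le p*\phi$, so $e^{f*\phi}$ is integrable. But $f*\phi$ is harmonic on each $r$-plane obtained by fixing the other variables. On such a plane, the mean of $e^{f*\phi}$ over any ball is at least its value at the center. Its integral over every such plane is therefore infinite, a contradiction.

Hence $\mathcal K$ can be strictly separated from the compact convex set of positive semidefinite matrices of trace one. This gives a positive definite $H$ orthogonal to $\mathcal K$. If $\xi\eta=0$, then $\xi\eta^T+\eta\xi^T\in\mathcal K$, so $\xi^TH\eta=0$. ∎

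We fix this inner product. We also fix a subspace $V$ of codimension $d$ such that
$$\xi\xi\xi\neq0\quad\text{for all nonzero }\xi\in V. \tag{1}$$
Until the last step of the main proof, all subspaces and orthogonal complements are taken in $V$.

For subspaces $E,F$ write
$$[E:F]=\dim(E+F)-\dim F=\dim E-\dim(E\cap F).$$
This is the least dimension of a subspace $\Gamma$ with $E\subseteq F+\Gamma$. It is subadditive in $E$, obeys the triangle inequality, and does not increase when one subspace is added to both $E$ and $F$.

## 3. LATTICE OF SEPARATIONS

**Definition 3.1** *A separation is a pair $a=(U_a,W_a)$ of subspaces with $U_aW_a=0$. Put $Z_a=(U_a+W_a)^\perp$. The order of $a$ is $\kappa(a)=\dim Z_a$, its size is $|a|=\dim U_a$, and its reverse is $\bar a=(W_a,U_a)$. Define*
$$a\wedge b=(U_a\cap U_b,\;W_a+W_b),\qquad a\vee b=(U_a+U_b,\;W_a\cap W_b).$$

Both are separations, and $a\le b$ means $U_a\subseteq U_b$ and $W_a\supseteq W_b$. The map $a\mapsto(U_a,W_a^\perp)$ embeds the separations in a product of two subspace lattices. They therefore form a modular lattice of finite height.

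By Lemma 2.3, $V$ is the orthogonal sum of $U_a$, $W_a$ and $Z_a$. Counting dimensions gives
$$\kappa(a\wedge b)+\kappa(a\vee b)=\kappa(a)+\kappa(b), \tag{2}$$
and the same identity holds for sizes.

Unlike the antichain lattice of [1], this lattice need not be distributive. Condition (1) limits the failure.

**Lemma 3.2** *For any separations $a$ and $c$:*

*(i) $[U_a:U_{a\wedge c}+U_{a\wedge\bar c}]\le\kappa(a\wedge c)+\kappa(a\wedge\bar c)$.*

*(ii) $[(U_a+U_c)\cap(U_a+W_c):U_a]\le\kappa(a)$. In particular, $[(U_a+U_c)\cap W_c:U_a]\le\kappa(a)$.*

*Proof.* We claim that
$$U_a\cap(W_a+U_c)\cap(W_a+W_c)=0. \tag{3}$$
Write an element as $\xi=\omega+\eta=\omega'+\eta'$, with $\omega,\omega'\in W_a$, $\eta\in U_c$ and $\eta'\in W_c$. Since $\xi\in U_a$,
$$\xi\xi\xi=\xi(\omega+\eta)(\omega'+\eta')=\xi\eta\eta'=0,$$
and so $\xi=0$ by (1).

By (3), $|a|$ is at most the sum of the codimensions of $W_{a\wedge c}$ and $W_{a\wedge\bar c}$. That sum is $|a\wedge c|+|a\wedge\bar c|+\kappa(a\wedge c)+\kappa(a\wedge\bar c)$. Since $U_{a\wedge c}$ and $U_{a\wedge\bar c}$ are orthogonal subspaces of $U_a$, (i) follows.

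The intersection in (ii) contains $U_a$. It meets $W_a$ trivially, by (3) applied to $\bar a$. So its dimension is at most $|a|+\kappa(a)$. ∎

**Definition 3.3** *For $a\le b$, the interval $[a,b]$ has size $|b|-|a|$. Its gap and its support are*
$$D[a,b]=U_b\cap W_a,\qquad S[a,b]=\{\xi:\ \xi\,U_bW_a=0\}^\perp .$$

**Lemma 3.4** *For $a\le b$:*

*(i) $U_a\oplus D[a,b]$ has codimension at most $\kappa(a)$ in $U_b$.*

*(ii) $[U_b:U_a+S[a,b]]\le\kappa(a)+\kappa(b)$.*

*Proof.* Write $D$ and $S$ for the gap and the support. Part (i) holds because $U_a\oplus D=U_b\cap(U_a+W_a)$.

By (1), $S^\perp\cap D=0$. Hence $\dim S\ge\dim D\ge|b|-|a|-\kappa(a)$. Also $S^\perp$ contains $U_a$ and $W_b$. So $U_a\oplus S$ is a subspace of $W_b^\perp$ of dimension at least $|b|-\kappa(a)$. The space $W_b^\perp$ contains $U_b$ and has dimension $|b|+\kappa(b)$. ∎

The intervals $[a\wedge b,b]$ and $[a,a\vee b]$ are called *transposes* of each other.

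**Lemma 3.5** *Transposes have the same size and the same support. The map $x\mapsto x\vee a$ is an isomorphism between them that changes $\kappa$ by a constant.*

*Proof.* Since $U_aW_a=U_bW_b=0$, both supports equal $\{\xi:\xi\,U_bW_a=0\}^\perp$. The rest follows from modularity and (2). ∎

## 4. PRIMES AND PETALS OF THE SEPARATION LATTICE

Fix $k\ge1$ and put
$$g=2\cdot4^k,\qquad h=3\cdot4^k,\qquad M=9k4^k,\qquad N=6kM,\qquad G=Mh .$$
Note that $g\ge 8k$ and $h\ge g+3k$.

**Definition 4.1** *A separation $a$ is prime if for every separation $c$ there is $e\in\{c,\bar c\}$ with $\kappa(a\wedge e)\ge\kappa(a)$. By (2), this inequality is equivalent to $\kappa(e\vee a)\le\kappa(e)$.*

Every separation of order zero is prime. In particular, $(V,0)$ is prime.

**Lemma 4.2** *Let $\kappa(a)\le r$. The spaces $U_q$, for primes $q\le a$ of order at most $r$, span a subspace of codimension at most $2^{r+1}-2r-2$ in $U_a$.*

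*Proof.* If $a$ is prime the codimension is zero. Otherwise, for some $c$, both $a\wedge c$ and $a\wedge\bar c$ have order at most $r-1$. Induction on $r$ and Lemma 3.2(i) bound the codimension by $2(2^r-2r)+2(r-1)$. ∎

**Definition 4.3** *An interval $[a,b]$ with $a<b$ is a petal if $\kappa(a)=\kappa(b)$ and $\kappa(x)>\kappa(a)$ whenever $a<x<b$. Petals $[o,b_1],\dots,[o,b_m]$ form a flower with base $o$ if $b_i\wedge(b_1\vee\dots\vee b_{i-1})=o$ for all $i\ge2$.*

A petal has positive size, and its transposes are petals. The flower condition says that the spaces $U_{b_i}/U_o$ are linearly independent, and that the spaces $W_{b_i}^\perp/W_o^\perp$ are too. So it does not depend on the numbering.

Write $b_I=o\vee\bigvee_{i\in I}b_i$. By (2), $\kappa(b_I)=\kappa(o)$. If $I$ and $J$ are disjoint, the intervals $[b_J,b_J\vee b_i]$, $i\in I$, are transposes of the original petals and form a flower with base $b_J$.

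We next show that in a large flower some petal can be moved onto a prime base.

**Lemma 4.4** *Consider a flower with $\kappa(o)\le k$ whose $m$ petals either all have the same size or all have size greater than $5k$. Suppose that*
$$u\vee o=b_{\{1,\dots,m\}},\qquad \kappa(u)\le r\le2k,\qquad m\ge9k2^r-8k .$$
*Then one of its petals has the same support as a petal $[a,b]$ with $a$ prime and $b\le u$.*

*Proof.* We use induction on $r$. Put $o_i=b_{\{1,\dots,i\}}$ and $v=u\wedge o_{m-1}$. Both $[v,u]$ and $[o,b_m]$ are transposes of $[o_{m-1},o_m]$. So $[v,u]$ is a petal with the support of $[o,b_m]$. If $v$ is prime we are done. This covers $r=0$.

Otherwise there is a separation $c$ such that $x=v\wedge c$ and $y=v\wedge\bar c$ have order at most $r-1$. For $1\le i<m$ define
$$x_i=(x\wedge o_i)\vee o_{i-1}\in[o_{i-1},o_i],\qquad \alpha_i=|x_i|-|o_{i-1}|=|x\wedge o_i|-|x\wedge o_{i-1}| .$$
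Define $\beta_i$ from $y$ in the same way, and let $\sigma_i$ be the size of the $i$-th petal. Then $0\le\alpha_i,\beta_i\le\sigma_i$.

Modularity gives $v\vee o=o_{m-1}$. Therefore, for $0\le j<m$,
$$\delta_j:=\sum_{j<i<m}(\alpha_i+\beta_i-\sigma_i)=[U_x:U_{o_j}]+[U_y:U_{o_j}]-[U_v:U_{o_j}] .$$
Lemma 3.2(i), applied to $v$, gives $\delta_j\ge-4k$. By Lemma 3.2(ii), applied to $o_j$, the images of $U_x$ and $U_y$ in $V/U_{o_j}$ meet in dimension at most $k$. Hence $\delta_j\le k$.

If all sizes exceed $5k$, then $\alpha_i+\beta_i=\sigma_i+\delta_{i-1}-\delta_i>0$ for every $i<m$. If all sizes equal $\sigma$, then $\sum(\alpha_i+\beta_i)\ge(m-1)\sigma-4k$. In both cases at least $m-1-4k$ of the numbers $\alpha_i,\beta_i$ are positive. By symmetry, assume that at least half of these are among the $\alpha_i$.

By (2),
$$\sum_{i<m}\big(\kappa(x_i)-\kappa(o)\big)=\sum_{i<m}\big(\kappa(x\wedge o_i)-\kappa(x\wedge o_{i-1})\big)\le\kappa(x)\le2k-1 .$$
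Since $[o_{i-1},o_i]$ is a petal, each term on the left is nonnegative, and is positive unless $x_i$ is an endpoint. Thus $I=\{i<m:x_i=o_i\}$ satisfies
$$|I|\ge\tfrac12(m-1-4k)-(2k-1)\ge9k2^{r-1}-8k .$$

Let $J=\{1,\dots,m-1\}\setminus I$. Induction on $i$ shows that $o_i\le x\vee b_J$ for all $i<m$, so $x\vee b_J=o_{m-1}$. Now apply the inductive hypothesis to $x$ and the flower with base $b_J$ and petals indexed by $I$. ∎

**Definition 4.5** *Let $\Sigma$ be a subspace. A petal $[a,b]$ is $\Sigma$-admissible if $a$ is prime and $[U_b:\Sigma]\le G$. Let $\Sigma^+$ be the sum of $\Sigma$ and the supports of all $\Sigma$-admissible petals.*

**Lemma 4.6** *Consider a flower with $\kappa(o)\le k$ and $[D[o,b_i]:\Sigma]\le g+k$ for all $i$. Let $z$ be the join of $o$ and all the $b_i$. Then*
$$[U_z:U_o+\Sigma^+]\le(N-1)h+2k .$$

*Proof.* Call a petal of the flower bad if its support is not contained in $\Sigma^+$. Suppose there are $N$ bad petals. Since $5k+1\le6k$, we can select $M$ of them whose sizes are all equal or all greater than $5k$. Let $b$ be the join of the selected $b_i$, and put $u=b\wedge\bar o$. Then $\kappa(u)\le2k$ and $U_u=D[o,b]$.

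The gaps of the selected petals are linearly independent subspaces of $U_u$. By Lemma 3.4(i), they have dimensions at least $\sigma_i-k$, while $|u|\le\sum\sigma_i$. Their sum therefore has codimension at most $Mk$ in $U_u$, and
$$[U_u:\Sigma]\le Mk+M(g+k)\le G .$$

Next, $u\vee o=(U_o+D[o,b],\,W_b)$. By Lemma 3.4(i), there is a set $J$ of at most $k$ selected petals with $u\vee b_J=b$. Apply Lemma 4.4, with $r=2k$, to the other selected petals over the base $b_J$. One of them has the support of a $\Sigma$-admissible petal, so it is not bad. This is a contradiction.

So at most $N-1$ petals are bad. Each has $[U_{b_i}:U_o+\Sigma]\le g+2k\le h$, by Lemma 3.4(i). Let $I$ index the remaining petals. Then $S[o,b_I]=\sum_{i\in I}S[o,b_i]\subseteq\Sigma^+$, and Lemma 3.4(ii) gives $[U_{b_I}:U_o+\Sigma^+]\le2k$. ∎

## 5. SOURCE DECOMPOSITION

We can now state the main result. For a frame $s_1,\dots,s_n$, let $s_I$ denote the span of the $s_i$ with $i\in I$.

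**Theorem 5.1** *Let $p$ be a density on $\mathbb R^n$ with locally integrable logarithm and Gaussian defect $d$, and let $k\ge1$. There is a frame $s_1,\dots,s_n$, depending only on $p$ and $k$, with the following property. For every linear conditional independence $X\perp\!\!\!\perp Y\mid Z$ with $\dim Z+d\le k$, there are a partition $I\cup J$ of $\{1,\dots,n\}$ and a space of statistics $T\supseteq Z$ such that*
$$X+T=s_I+T,\qquad Y+T=s_J+T,\qquad s_I\perp\!\!\!\perp s_J\mid T,$$
*and*
$$\dim T\le C\,k^4\,64^k\log^2(2\nu),\qquad \nu=\min(\dim X,\dim Y).$$
*Here $C$ is an absolute constant.*

**The construction.** A prime $u$ with $|u|\ge1$ and $\kappa(u)\le2k$ has *type* $(\lfloor\log_{4/3}|u|\rfloor,\kappa(u))$. Number the pairs $(j,r)$, with $j\ge0$ and $0\le r\le2k$, in lexicographic order as $\ell=1,2,\dots$. Put $\Sigma_0=0$ and
$$\Sigma_{2\ell-1}=\Sigma_{2\ell-2}^{\,+},\qquad \Sigma_{2\ell}=\Sigma_{2\ell-1}+\sum_{u\text{ prime of type }\ell}U_u .$$
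The sequence reaches $V$, because $(V,0)$ is prime.

The supports or spaces $U_u$ added to form $\Sigma_i$ are the *generators of layer $i$*. From their union choose vectors forming a basis of $\Sigma_i/\Sigma_{i-1}$, and project these vectors orthogonally onto $\Sigma_{i-1}^\perp$. The projections, over all layers, form a basis of $V$. These will be the sources.

It would not be enough to know that each generator lies nearly on one side of a given separation, since the errors could add up to a multiple of $n$. The next four lemmas confine all the errors of a layer to one small subspace.

**Definition 5.2** *A separation $c$ is $\Sigma$-stable if $\kappa(b)\ge\kappa(c)$ whenever $e\in\{c,\bar c\}$, $b\ge e$ and $[U_b:U_e+\Sigma]\le G$.*

**Lemma 5.3** *If $\kappa(c)\le k$, there are a $\Sigma$-stable $c'$ of order at most $k$ and a subspace $\Gamma$ of dimension at most $kG$ such that $U_{c'}\subseteq U_c+\Sigma+\Gamma$ and $W_{c'}\subseteq W_c+\Sigma+\Gamma$.*

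*Proof.* If $e$ and $b$ violate stability, replace $c$ by $b$ when $e=c$, and by $\bar b$ when $e=\bar c$. One side shrinks, and the other gains at most $G$ dimensions modulo $\Sigma$. The order drops, so this happens at most $k$ times. ∎

**Lemma 5.4** *If $c$ is $\Sigma$-stable, the support of every $\Sigma$-admissible petal $[a,b]$ lies in $U_c+Z_c$ or in $W_c+Z_c$.*

*Proof.* Since $a$ is prime, some $e\in\{c,\bar c\}$ has $\kappa(e\vee a)\le\kappa(e)$. Stability gives $\kappa(e\vee b)\ge\kappa(e)$. So the element $x=b\wedge(e\vee a)$ of $[a,b]$ satisfies
$$\kappa(x)=\kappa(b)+\kappa(e\vee a)-\kappa(e\vee b)\le\kappa(b).$$
It must therefore be an endpoint of the petal.

*Case 1: $x=b$.* Then $U_b\subseteq U_e+U_a$, so $W_eU_bW_a=0$. The support lies in $W_e^\perp=U_e+Z_e$.

*Case 2: $x=a$.* Then $W_a\subseteq W_b+W_e$, so $U_eU_bW_a=0$. The support lies in $U_e^\perp=W_e+Z_e$. ∎

For a separation $e$ define
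$$\mathcal B(e)=\{b\ge e:\ \kappa(b)\le\kappa(e),\ [D[e,b]:\Sigma]\le g\}.$$

**Lemma 5.5** *Let $u$ be a prime of type $\ell$, and suppose $\Sigma$ contains $U_q$ for every prime $q$ of smaller type. If $\kappa(c)\le k$, then $e\vee u\in\mathcal B(e)$ for some $e\in\{c,\bar c\}$.*

*Proof.* For either choice of $e$, put $D=D[e,e\vee u]=(U_u+U_e)\cap W_e$. By Lemma 3.2(ii), the subspace $D\cap U_u=U_{u\wedge\bar e}$ has codimension at most $2k$ in $D$.

*Case 1: $\kappa(u\wedge\bar e)<\kappa(u)$ for one choice of $e$.* Since $u$ is prime, $\kappa(e\vee u)\le\kappa(e)$. Apply Lemma 4.2 to $u\wedge\bar e$ with $r=\kappa(u)-1$. The primes of positive size that it uses have smaller type than $u$. Hence $[D:\Sigma]\le2k+4^k\le g$.

*Case 2: there is no such $e$.* Then $\kappa(e\vee u)\le\kappa(e)$ for both choices. Choose one with $|u\wedge\bar e|\le|u|/2$. If $|u|\le8k$, then $\dim D\le|u|\le g$, because $D$ injects into $(U_u+U_e)/U_e$.

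If $|u|>8k$, then $\dim D\le|u|/2+2k\le\frac34|u|$. Now $D=U_w$ for the separation $w=(e\vee u)\wedge\bar e$, whose order is at most $2k$. Apply Lemma 4.2 to $w$ with $r=2k$. Again the primes of positive size have smaller type than $u$, so $[D:\Sigma]\le2^{2k+1}=g$. ∎

**Lemma 5.6** *If $e$ is $\Sigma$-stable and $\kappa(e)\le k$, then*
$$\Big[\sum_{b\in\mathcal B(e)}U_b:\ U_e+\Sigma^+\Big]\le Nh^2 .$$

*Proof.* Throughout, $b$ ranges over $\mathcal B(e)$. By Lemma 3.4(i),
$$[U_b:U_e+\Sigma]\le g+k\le G. \tag{4}$$
If $o\ge e$, then $o\wedge b$ lies in $[e,b]$, and stability gives $\kappa(o\wedge b)\ge\kappa(e)\ge\kappa(b)$. Hence
$$\kappa(o\vee b)\le\kappa(o)\quad\text{for all }o\ge e. \tag{5}$$
Define $\mu(o)=\max_b\,[U_b:U_o+\Sigma]$, which does not increase with $o$.

*Claim.* If $o\ge e$, $\kappa(o)\le k$ and $\mu(o)>0$, there is $o'\ge o$ with
$$\kappa(o')\le\kappa(o),\qquad \mu(o')+\kappa(o')<\mu(o)+\kappa(o),\qquad [U_{o'}:U_o+\Sigma^+]\le Nh .$$

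The claim implies the lemma. Indeed $\mu(e)+\kappa(e)\le h$, so starting from $e$ we reach $\mu=0$ in at most $h$ steps.

To prove the claim, first replace $o$ by a maximal $x\ge o$ with $\kappa(x)\le\kappa(o)$ and $U_x\subseteq U_o+\Sigma$. This does not change $U_o+\Sigma$. Afterwards,
$$x>o\ \text{ and }\ \kappa(x)\le\kappa(o)\quad\text{imply}\quad U_x\not\subseteq U_o+\Sigma. \tag{6}$$
If some interval $[o,o\vee b]$ contains an element of order less than $\kappa(o)$, take that element as $o'$ and use (4). Assume from now on that none does.

Let $\mathcal P$ be the set of all $x$ such that $[o,x]$ is a petal and $x\le o\vee b$ for some $b$. For such $x$ and $b$, the gap $D[o,x]$ lies in $(U_b+U_o)\cap W_o$. By Lemma 3.2(ii), its intersection with $U_b$ has codimension at most $k$ in it. That intersection lies in $U_b\cap W_e=D[e,b]$. Hence $[D[o,x]:\Sigma]\le g+k$.

Choose a maximal flower among the petals $[o,x]$, $x\in\mathcal P$, and let $z$ be its join. Then $\kappa(z)=\kappa(o)$, and Lemma 4.6 gives
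$$[U_z:U_o+\Sigma^+]\le(N-1)h+2k .$$
By maximality, $x\wedge z>o$ for every $x\in\mathcal P$.

*Case 1: some $x\in\mathcal P$ is not below $z$.* Then $o<x\wedge z<x$, so $\kappa(x\wedge z)>\kappa(o)$. By (2), $\kappa(x\vee z)<\kappa(o)$. Take $o'=x\vee z$. By (4), adding $x$ costs at most $g+k\le h-2k$ further dimensions.

*Case 2: every $x\in\mathcal P$ is below $z$.* Take $o'=z$. Suppose $U_b\not\subseteq U_o+\Sigma$. Then $o\vee b>o$, and by (5) and our assumption it has order $\kappa(o)$. Let $x$ be minimal subject to $o<x\le o\vee b$ and $\kappa(x)=\kappa(o)$. Then $x\in\mathcal P$. By (6),
$$U_o+\Sigma\subsetneq U_x+\Sigma\subseteq U_o+U_b+\Sigma .$$
So $[U_b:U_z+\Sigma]\le[U_b:U_x+\Sigma]<[U_b:U_o+\Sigma]$. This holds for every such $b$, and hence $\mu(z)<\mu(o)$. ∎

*Proof of Theorem 5.1.* Let $c$ be any separation with $\kappa(c)\le k$ and $|c|\le\nu$.

*Step 1: one layer.* Fix $\ell$, put $\Sigma=\Sigma_{2\ell-2}$, and take $c'$ from Lemma 5.3. Apply Lemma 5.4 to the generators of layer $2\ell-1$. Apply Lemmas 5.5 and 5.6, for both $e=c'$ and $e=\overline{c'}$, to those of layer $2\ell$. We obtain a subspace $\Gamma_\ell$, of dimension at most
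$$kG+k+2Nh^2\le3Nh^2,$$
such that each generator of layer $i\in\{2\ell-1,2\ell\}$ lies in
$$U_c+\Sigma_{i-1}+\Gamma_\ell\qquad\text{or}\qquad W_c+\Sigma_{i-1}+\Gamma_\ell . \tag{7}$$

*Step 2: the early layers.* Let $L=(2k+1)(1+\lfloor\log_{4/3}\nu\rfloor)$, and let $P$ be the orthogonal projection onto $U_c$. The space
$$\Gamma=\sum_{\ell\le L}(\Gamma_\ell+P\Gamma_\ell)$$
is $P$-invariant and has dimension at most $6LNh^2$. By (7), for $i\le2L$, every vector $\xi$ in a generator of layer $i$ is congruent modulo $\Sigma_{i-1}+\Gamma$ to a vector in $U_c$ or in $W_c$. By induction, $\Sigma_i+\Gamma$ is $P$-invariant for all $i\le2L$.

The orthogonal projection $Q_i$ onto $(\Sigma_{i-1}+\Gamma)^\perp$ therefore commutes with $P$. So $Q_i\xi$ lies in $U_c$ or in $U_c^\perp$. The source obtained from $\xi$ is its projection onto $\Sigma_{i-1}^\perp$. It differs from $Q_i\xi$ by an element of $(\Sigma_{i-1}+\Gamma)\cap\Sigma_{i-1}^\perp$, a space of dimension at most $\dim\Gamma$.

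*Step 3: the late layers.* All remaining sources lie in $\Sigma_{2L}^\perp$. Lemma 4.2, applied to $c$, gives
$$[\Sigma_{2L}^\perp:U_c^\perp]=[U_c:\Sigma_{2L}]\le2^{k+1}.$$
Recall that $U_c^\perp=W_c+Z_c$. Together with Step 2, this shows that every source lies in $U_c+\Theta$ or in $W_c+\Theta$, for one subspace $\Theta$ with
$$\dim\Theta\le12L^2Nh^2+2^{k+1}+k=O\big(k^4\,64^k\log^2(2\nu)\big).$$

*Step 4: return to statistics.* Complete the sources to a basis of $\mathbb R^n$ by a basis of the orthogonal complement of $V$. Identify vectors with statistics through the inner product.

Given the conditional independence, assume by symmetry that $\dim X=\nu$, and take $A,B$ as in section two. Then $\mathbb R^n$ is the orthogonal sum of $A$, $B$ and $Z$. Moreover $X+Z=A+Z$ and $Y+Z=B+Z$. The separation $c=(A\cap V,B\cap V)$ has size at most $\nu$ and order at most $\dim Z+d\le k$.

Take $\Theta$ for this $c$, enlarge it by the $d$ added basis vectors, and put
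$$T=Z+\pi_A\Theta+\pi_B\Theta,$$
where $\pi_A$ and $\pi_B$ are orthogonal projections. Then $T\supseteq\Theta$, and $\dim T$ obeys the stated bound. Each source lies in $X+T$ or in $Y+T$, and we assign it to $I$ or $J$ accordingly.

The quotient by $T$ is the direct sum of the images of $X$ and $Y$, and the sources span it. Hence $X+T=s_I+T$ and $Y+T=s_J+T$. Finally, $T=Z+X_0+Y_0$ with $X_0\subseteq X$ and $Y_0\subseteq Y$. Conditioning further on $X_0$ and $Y_0$ preserves the conditional independence of $X$ and $Y$. So $s_I\perp\!\!\!\perp s_J\mid T$. ∎

If $p$ factorizes over a graph in some frame, each separating set of vertices gives a linear conditional independence. So when $d=0$, the same sources serve every separator of at most $k$ vertices in every graphical description of $p$. This includes every split of every tree-dependent description in the sense of [8].

The theorem also has a consequence that does not mention the sources.

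**Corollary 5.7** *Under the hypotheses of Theorem 5.1, the linear conditional independencies of order at most $k-d$ fall into at most $2^n$ classes. Any two members $(X,Y,Z)$ and $(X',Y',Z')$ of one class satisfy $X+T=X'+T$ and $Y+T=Y'+T$ for some $T\supseteq Z+Z'$ of dimension at most $2Ck^464^k\log^2(2n)$.*

*Proof.* Classify them by the set $I$, and add the two spaces given by the theorem. ∎

## 6. EXAMPLES

**Gaussian directions must be restricted.** Let $p$ be the standard normal density on $\mathbb R^{2m}$, and let $s$ be any frame. Choose a generic $m$-dimensional space $X$ of statistics, and let $Y$ be its orthogonal complement. Then $X$ and $Y$ are independent. Any $m$ of the $s_i$ are linearly independent modulo $X$, and also modulo $Y$. One of $I,J$ has at least $m$ elements, so $\dim T\ge m$.

Conditional Gaussianity is enough for this failure. Add one variable $z$, and let the other $2m$ be normal with covariance $e^z$ times the identity, given $z$. The same argument applies modulo $z$.

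**Sparse descriptions need not supply the sources.** Let $y_1,\dots,y_n$ be a frame, put $y_0=-(y_1+\dots+y_n)$, and consider the random walk bridge
$$p\propto\exp\big[-y_0^4-y_1^4-\dots-y_n^4\big].$$
It has no Gaussian direction. For each of the $(n+1)!$ orderings of the increments, the partial sums form a frame in which $p$ is a Markov chain. Whenever the increments are divided into two groups, the groups are conditionally independent given the sum of the first. The frame $y_1,\dots,y_n$ serves all these independencies with $T=Z$, although its Markov graph is complete.

The Markov chain frame $t_j=y_1+\dots+y_j$ does not serve them. Let $n=2m$ and divide the increments by the parity of their index. The statistics $t_2,t_4,\dots,t_{2m-2}$ are linearly independent modulo the span of either group. At least half of them must be assigned to the same side, which forces $\dim T\ge(n-2)/4$.

## 7. DISCUSSION

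One density can have many different sparse descriptions, and none of them need account for the independencies visible in the others. Theorem 5.1 shows that, apart from Gaussian directions, their independencies of bounded order are all approximately partitions of one set of sources. In this sense sources remain fundamental when independence is relaxed to conditional independence.

The result has limits. The sources depend on $k$ and are not claimed to be unique. The constants are large, so the bound is informative only in very high dimension, and the construction is not an efficient algorithm. We do not know whether the logarithmic factor can be removed, or whether the dependence on $k$ can be made polynomial. The theorem treats conditional independencies that involve a whole frame. Whether it extends to the higher order interactions of [1] remains open.

## References

[1] J. K. Lin, *Lattice decompositions of multivariate probability density functions: extending the ICA model to incorporate more general source structures and dependencies*, Department of Statistics, Rutgers University.

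[2] P. Comon, *Independent component analysis, a new concept?*, Signal Processing **36** (1994), 287–314.

[3] H. W. Gutch and F. J. Theis, *Uniqueness of linear factorizations into independent subspaces*, J. Multivariate Anal. **112** (2012), 48–62.

[4] F. A. Ba, O. Melnyk, C. Wald and G. Steidl, *Sparse additive function decompositions facing basis transforms*, arXiv:2403.15563.

[5] G. Mesters and P. Zwiernik, *Non-independent components analysis*, Ann. Statist. **52** (2024).

[6] Á. Ribot, A. Seigal and P. Zwiernik, *Beyond independent component analysis: identifiability and algorithms*, arXiv:2510.07525.

[7] D. Xu, L. Parkkonen, S. Magliacane and A. Hyvärinen, *Identifying dependent components from multi-domain linear mixtures*, arXiv:2610.28330.

[8] F. R. Bach and M. I. Jordan, *Tree-dependent component analysis*, Proceedings of UAI (2002), arXiv:1301.0554.

[9] T. Tao and T. Ziegler, *Concatenation theorems for anti-Gowers-uniform functions and Host–Kra characteristic factors*, Discrete Analysis (2016), arXiv:1603.07815.

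[10] M. Hamada and H. Hirai, *Computing the nc-rank via discrete convex optimization on CAT(0) spaces*, SIAM J. Appl. Algebra Geom. **5** (2021).

[11] N. Robertson and P. D. Seymour, *Graph minors X: obstructions to tree-decomposition*, J. Combin. Theory Ser. B **52** (1991), 153–190.

[12] T. Korhonen, *Linear-time algorithms for k-edge-connected components, k-lean tree decompositions, and more*, Proceedings of STOC (2025).

[13] J. Oxley, C. Semple and G. Whittle, *The structure of the 3-separations of 3-connected matroids*, J. Combin. Theory Ser. B **92** (2004), 257–293.

[14] A. D. King, *Moduli of representations of finite dimensional algebras*, Quart. J. Math. **45** (1994), 515–530.

[15] D. K. Harrison, *A Grothendieck ring of higher degree forms*, J. Algebra **35** (1975), 123–138.
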